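# A Constrained Model Projects the Conditional Risk Minimizer Only in Constant Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Wu, Dong and Li showed that accessible labels can replace an intractable conditional risk minimizer as the training target. Their result holds for a general loss if the model is unrestricted, and for every model if the loss is the L2 norm. We ask what lies between these cases: for which losses does a model with constrained outputs always return the feasible point nearest to the conditional risk minimizer? We first show that this property makes the two training objectives equal for every model, up to a constant and a weight on the inputs (Theorem 2.1). We then show that, apart from scalar problems, the loss must be a Euclidean, spherical or hyperbolic squared error (Theorem 2.2). We assume only that minimizers are unique and that a continuity condition holds. Nearness may be measured by any symmetric function. As applications, we classify the continuous effective scoring rules on three or more classes, and we find the exact price of measuring nearness by a non-Euclidean norm.

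## 1 Introduction

In many learning problems the target $z^*(y)$ of an input $y$ is never observed. Examples are a posterior mean, a pixel-wise variance and a score function. Xie et al. [1, Theorem 2.2] explain why such targets can still be learned. If $z^*(y)$ minimizes the conditional risk of an accessible label $g(x,y)$, then training on $g(x,y)$ and training on $z^*(y)$ give the same model. For a general loss, their proof needs a model that can represent every measurable function. Under the L2 norm the two objectives differ by a constant, so any model will do.

Outputs are often constrained. A variance must be nonnegative, a super-resolved image must agree with its low-resolution input, and pixel values are quantized. Then $z^*(y)$ may be out of reach. With the L2 norm, the trained model returns the feasible point nearest to $z^*(y)$. We ask which other losses behave in this way, for any notion of "nearest".

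Earlier characterizations of the squared error start from an additive decomposition of the risk [2]. Our hypothesis only concerns which of two outputs is preferred. It admits exactly two more geometries, shown in Table 1.

This paper makes three contributions. (1) We prove that a condition on the ordering of outputs forces an exact identity between training objectives. (2) We classify the losses that satisfy this condition, in every finite or infinite dimension above one, and show by an example that dimension one is different. (3) We apply the results to classification and to image restoration. In classification, they determine the class of effective scoring rules introduced by Friedman [3] and studied by Nau [4].

Section 2 states the theorems and Section 3 applies them. Section 4 discusses related works and Section 5 concludes. The proofs are in Appendix A.

**Table 1.** The three geometries. Here $d$ is geodesic distance and $q$ is a vector of class probabilities.

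| Curvature $\kappa$ | Space $\mathbb M_\kappa$ | Error $e_\kappa(d)$ | Example of a loss | Example of a Bayes risk |
|---|---|---|---|---|
| $0$ | Hilbert space | $d^2/2$ | L2 norm | $1-\lVert q\rVert_2^2$ |
| $1$ | unit sphere | $1-\cos d$ | cosine loss | $1-\lVert q\rVert_2$ |
| $-1$ | hyperbolic space | $\cosh d-1$ | the loss in (5) | $\sqrt{1-\lVert q\rVert_2^2}$ |

## 2 Theory

### 2.1 Notation

The output of a model $f(y;\theta)$ lies in a set $W$ with at least two points. The label $g=g(x,y)$ may lie in a different set. Its conditional law $P_y$ belongs to a convex set $\mathcal P$ of distributions. For a loss $L$, the conditional risk is
$$R_P(z)=\mathbb E_{g\sim P}\,L(z,g),$$
which we take to be finite. We use two assumptions.

* **(A1)** Each $R_P$ has a unique minimizer $z^*(P)$, and every point of $W$ is $z^*(P)$ for some $P\in\mathcal P$.
* **(A2)** For each $P\in\mathcal P$, the value $R_P(z^*(Q))$ is continuous in the weights of $Q$ as $Q$ ranges over the mixtures of any three members of $\mathcal P$.

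The second half of (A1) can be arranged by discarding outputs that are never optimal. Assumption (A2) holds whenever the risks are continuous and the minimizer moves continuously under mixing. We write $z^*(y)$ for $z^*(P_y)$.

The problem is called *scalar* if all the functions $R_P$ lie in the span of two functions and the constants. Estimating the mean of a real label by least squares is an example.

The spaces $\mathbb M_\kappa$ may have any dimension. The sphere lies in a real Hilbert space, and $\cos d(a,b)=\langle a,b\rangle$. Hyperbolic space consists of the points $(\sqrt{1+\|v\|^2},v)$ with $v$ in a real Hilbert space. There $\cosh d(a,b)=\langle a,b\rangle$ for the Lorentz form $\langle(s,v),(s',v')\rangle=ss'-v\cdot v'$.

### 2.2 From Projection to an Equivalent Training Target

Let $D:W\times W\to\mathbb R$ measure the discrepancy between an output and a target. We compare the two problems
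$$\min_\theta\ \mathbb E_{x,y}\,L(f(y;\theta),g(x,y))\qquad\text{and}\qquad\min_\theta\ \mathbb E_y\,D(f(y;\theta),z^*(y)).\tag{1}$$
If the only restriction on the model is $f(y;\theta)\in S(y)$, both problems are solved one input at a time.

We say that $L$ has the *projection property* for $D$ if $R_P$ and $D(\cdot,z^*(P))$ have the same minimizers on $S$, for every $P\in\mathcal P$ and every $S\subseteq W$. By considering sets with two points, we see that this is equivalent to
$$R_P(z)\le R_P(z')\iff D(z,z^*(P))\le D(z',z^*(P))\qquad\text{for all }P,z,z'.\tag{2}$$

**Theorem 2.1.** *Assume (A1) and (A2). Assume also that the problem is not scalar, or that $W$ is an open interval on which the risks are continuous. Then $L$ has the projection property for some $D$ if and only if*
$$R_P(z)=w(P)\,B(z,z^*(P))+C(P)\tag{3}$$
*for some numbers $w(P)>0$ and $C(P)$ and some function $B\ge0$ that vanishes exactly on the diagonal.*

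The proof is in Appendix A.1. Averaging (3) over $y$ gives, whenever the expectations are finite,
$$\mathbb E_{x,y}\,L(f(y;\theta),g(x,y))=\mathbb E_y\big[w(P_y)\,B(f(y;\theta),z^*(y))\big]+\text{const}.$$
This holds for every model, including one that shares parameters across inputs. So if labels can replace the target under all output constraints, they can replace it for all models, at the cost of reweighting the inputs.

### 2.3 The Losses That Project

For "nearest" to have its usual meaning, $D$ should be symmetric. We ask nothing else of it. In particular, $D$ need not be continuous or satisfy the triangle inequality, and $L$ need not be symmetric.

**Theorem 2.2.** *Assume (A1) and (A2), and that the problem is not scalar. The following are equivalent.*

1. *$L$ has the projection property for some symmetric function $D$.*
2. *$L$ has the projection property for some metric $D$.*
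3. *There are $\kappa\in\{0,1,-1\}$, a bijection $\iota$ from $W$ onto a geodesically convex subset of a space $\mathbb M_\kappa$, and numbers $w(P)>0$ and $C(P)$ such that*
$$R_P(z)=w(P)\,e_\kappa\big(d(\iota(z),\iota(z^*(P)))\big)+C(P).\tag{4}$$

The proof is in Appendix A.3. Its main step constructs the mirror image $a'$ of a target $a$ across a line of mixtures. Symmetry of $D$ forces $a$ and $a'$ to order the outputs on that line in the same way. The argument behind Theorem 2.1 then turns this agreement into a Pythagorean identity, from which smoothness and constant curvature follow.

#### 2.3.1 The L2 norm

In the curved cases the weight $w$ varies with $P$. If no weight is allowed, only the flat case remains. This needs neither continuity nor a restriction on the dimension.

**Corollary 2.3.** *Assume (A1), and let $D$ be symmetric with $D(z,z)=0$. Suppose that the problems in (1) have the same solutions for every model class and every data distribution with at most two inputs and conditional laws in $\mathcal P$. Then (4) holds with $\kappa=0$ and constant $w$, and $D(a,b)=\frac12\|\iota(a)-\iota(b)\|^2$.*

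The proof is in Appendix A.4.

#### 2.3.2 A hyperbolic loss and Noise2Noise

On $W=\mathbb R^n$, the hyperbolic case is realized by
$$L(z,x)=\sqrt{1+\|z\|^2}\sqrt{1+\|x\|^2}-z\cdot x-1.\tag{5}$$
This loss is convex in $z$. For a label with a finite first moment, put
$$w=\Big[\big(\mathbb E\sqrt{1+\|x\|^2}\big)^2-\|\mathbb Ex\|^2\Big]^{1/2}.$$
Then $z^*=\mathbb Ex/w$ and $R_P(z)=wL(z,z^*)+w-1$.

Both curved losses support Noise2Noise training [5]. On $\mathbb M_\kappa$ they read $L(z,x)=\kappa(1-\langle z,x\rangle)$. Let $s$ be the clean label, and suppose that the noisy label satisfies $\mathbb E[x\mid s,y]=\lambda s$ for a constant $\lambda>0$. Then every model with finite risks satisfies
$$\mathbb E\,L(f(y;\theta),x)=\lambda\,\mathbb E\,L(f(y;\theta),s)+\kappa(1-\lambda).$$

#### 2.3.3 Scalar problems

Theorem 2.2 fails for scalar problems. Appendix A.5 constructs a symmetric $D$ for the loss $e^x-e^z-e^z(x-z)$ on the real line, although this loss is not of the form (4).

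The classification does survive when the loss itself is symmetric. Let $L\ge0$ be a continuous symmetric loss on an open interval that vanishes exactly on the diagonal, and let $\mathcal P$ be the finitely supported laws. Under (A1), (A2) and the projection property, we may take $B=L$ in Theorem 2.1. Lemma A.2 then gives (4).

### 2.4 Summary

Labels can replace the conditional risk minimizer at three levels of generality. For an unrestricted model, a general loss works [1]. For arbitrary output constraints and a symmetric discrepancy, exactly three geometries work, outside the scalar case. For arbitrary model classes and no reweighting, only the Euclidean geometry works.

## 3 Two Tasks as Examples of Applications

### 3.1 Classification with Noisy Labels

Let there be $n$ classes. A classifier trained with a strictly proper loss has $z^*(y)=q_y$, the distribution of the noisy label. We take $W=\mathcal P$ to be the open probability simplex, and write $H(q)=R_q(q)$ for the Bayes risk. The projection property for a metric is what Friedman [3] calls *effectiveness*.

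**Corollary 3.1.** *Let $n\ge3$. A continuous strictly proper loss is effective for some metric if and only if its Bayes risk is, up to a linear function of $q$, one of*
$$-\frac{q^\top Aq}{c^\top q},\qquad-\sqrt{q^\top Aq},\qquad\sqrt{q^\top A'q}.$$
*Here $A$ is positive definite, $A'$ is symmetric with one positive and $n-1$ negative eigenvalues, and $c^\top q$ and $q^\top A'q$ are positive on the open simplex.*

The proof is in Appendix A.6. The first family contains the Brier score and the second contains the spherical score. The third extends the Bayes risk $2\sqrt{q_1q_2}$ of the exponential loss to several classes. Cross-entropy is not on the list. There is therefore no metric in which a constrained classifier trained by cross-entropy is always as close as possible to $q_y$.

### 3.2 Image Restoration Measured in a Norm

In super-resolution and uncertainty estimation, the output is an image with $n$ pixels, and one may wish to be near the target in a norm such as $\ell^1$. Let $W\subseteq\mathbb R^n$ be open and convex.

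The *distortion* of $L$ is the least $K\in[1,\infty]$ such that, for all $P$ and $S$, every minimizer $\hat z$ of $R_P$ on $S$ satisfies
$$\|\hat z-z^*(P)\|\le K\inf_{z\in S}\|z-z^*(P)\|.$$
Let $K_0$ be the Banach–Mazur distance from the norm to Euclidean space. It is the least $K$ for which some Euclidean norm $N$ satisfies $\|\cdot\|\le N\le K\|\cdot\|$.

**Proposition 3.2.**

1. *Under (A1) and (A2), if $L$ has the projection property for $D(a,b)=\|a-b\|$, then the norm is Euclidean.*
2. *Let $\mathcal P$ be the finitely supported laws on $W$. Among the Bregman losses $G(g)-G(z)-\nabla G(z)\cdot(g-z)$, with $G$ differentiable and strictly convex, the least distortion is exactly $K_0$.*

The proof is in Appendix A.7. Part 1 applies whatever statistic $z^*$ is. Part 2 concerns a conditional mean, since Bregman losses are, under mild conditions, the only losses that it minimizes [6, 7]. For $\ell^p$ it is classical that $K_0=n^{|1/p-1/2|}$. For $\ell^1$ the worst-case factor is thus $\sqrt n$, and no Bregman loss improves on the L2 norm.

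## 4 Related Works

The equivalence between training on labels and training on the conditional risk minimizer is taken from Xie et al. [1]. For Bregman losses, the additive form of (3) is classical [6, 7]. Heskes [2] proved, under regularity conditions in finite dimensions, that only reparameterized Bregman divergences have a clean bias–variance decomposition, and that the symmetric ones are reparameterized squared errors. Corollary 2.3 is a version of the last statement without regularity conditions. Theorems 2.1 and 2.2 do not assume any decomposition.

The closest works are on effective scoring rules. Friedman [3] showed that the quadratic and spherical rules are effective. Nau [4] showed that the logarithmic rule is not, and that the $L^1$ and $L^\infty$ metrics admit no effective rule. Fissler and Ziegel [8] studied the property for general statistics under the name *metrical order-sensitivity*, with characterizations for particular statistics and $\ell^p$ distances. These works treat given losses or given metrics. To our knowledge, no earlier result classifies the property with the loss, the statistic and the metric all left free.

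The sufficiency of (4) is elementary. The curved centroids behind it are known [9] and have been used in machine learning [10]. What is new here is necessity.

The geometric ancestor of Theorem 2.2 is Busemann's theorem that a G-space with flat bisectors has constant curvature [11], and the use of reflections comes from that tradition. Busemann starts with a geodesic metric, whereas our $D$ has no triangle inequality or continuity. The differentiation step in Lemma A.1 is a form of the equality theorem for Lagrangian means [12]. Identity (8) has the form of Kolmogorov's cycle criterion for reversibility.

## 5 Conclusion

We determined the losses for which a constrained model returns the feasible point nearest to the conditional risk minimizer. Outside the scalar case, they are the squared errors of the three geometries of constant curvature. The results concern population risks with unique minimizers and rely on the continuity assumption (A2). We have not classified the scalar losses that admit a symmetric $D$.

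## Appendix A: Proofs

Two functions $r,\tilde r$ *induce the same order* if $r(z)\le r(z')\iff\tilde r(z)\le\tilde r(z')$. They are *affinely equivalent* if $\tilde r=\alpha r+\gamma$ with $\alpha>0$.

### A.1 Proof of Theorem 2.1

**Lemma A.1.** *Let $\mathcal C$ be a convex set of real functions on a set $Z$. Assume that:*

* *(a) each function in $\mathcal C$ has a unique minimizer, and each point of $Z$ is such a minimizer;*
* *(b) for $r,h\in\mathcal C$, if $z_t$ minimizes $(1-t)r+th$, then $r(z_t)$ and $h(z_t)$ are continuous in $t\in[0,1]$;*
* *(c) functions in $\mathcal C$ with the same minimizer induce the same order.*

*Call $z_0$ an endpoint if a function $r\in\mathcal C$ with minimizer $z_0$ is injective on $\{r\le r(b)\}$ for some $b\ne z_0$. Then:*

1. *If $z_0$ is not an endpoint, all functions in $\mathcal C$ with minimizer $z_0$ are affinely equivalent.*
2. *If an endpoint exists, $\mathcal C$ lies in the span of two functions and the constants.*

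*Proof.* Positive multiples of members of $\mathcal C$ also satisfy (a) and (c), and we use them freely.

*The arc between two minimizers.* Let $r$ have minimizer $z_0$, and let $h$ have minimizer $b\ne z_0$. Put $u_0=-h(z_0)$ and $u_1=-h(b)$, so $u_0<u_1$. Optimality gives $h(b)\le h(z_t)\le h(z_0)$. By (b), the values $-h(z_t)$ therefore fill $[u_0,u_1]$.

If $-h(z_t)=u$, then $z_t$ is the unique minimizer of $r$ on $\{h=-u\}$. Call this point $\zeta(u)$, and put $F(u)=r(\zeta(u))$. The graph of $F$ is compact by (b), so $F$ is continuous.

For $s\ge0$, the minimizer of $r+sh$ is $\zeta(u)$, where $u$ is the unique minimizer of $v\mapsto F(v)-sv$. Every $u\in(u_0,u_1)$ arises from some $s>0$. Hence $F$ is strictly convex and strictly increasing. The chord slopes
$$F[v,v']=\frac{F(v')-F(v)}{v'-v},\qquad u_0<v<v'<u_1,$$
form an open interval $J\subseteq(0,\infty)$.

*The function $F$ is differentiable.* Suppose that $F'_-(u)<s<s'<F'_+(u)$ at an interior point $u$. Then $r+sh$ and $r+s'h$ both have minimizer $\zeta(u)$. Since $J$ is an interval, $s=F[v,v']$ for some chord. The first function ties $\zeta(v)$ and $\zeta(v')$ and the second does not, which contradicts (c). So $F$ is $C^1$ on $(u_0,u_1)$, and $F'$ is an increasing bijection onto $J$.

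*If $\inf J>0$, then $z_0$ is an endpoint.* For $s=\inf J>0$, the function $r+sh$ has minimizer $z_0$, so it induces the same order as $r$. Thus $h$ is constant on each level set of $r$. Any $z$ with $r(z)\le r(b)$ has $r(z)=r(z_t)$ for some $t$. Then also $h(z)=h(z_t)$, and uniqueness gives $z=z_t$. Since $F$ is strictly increasing, $r$ is injective on $\{r\le r(b)\}$.

*Part 1.* Let $\tilde r$ also have minimizer $z_0$. By (c), the pair $\tilde r,h$ defines the same arc $\zeta$. Define $\tilde F$ and $\tilde J$ accordingly, and put $\psi=\tilde F'\circ(F')^{-1}:J\to\tilde J$. The functions $r+sh$ and $\tilde r+\psi(s)h$ have the same minimizer, and hence the same ties. Therefore
$$\tilde F[v,v']=\psi(F[v,v']).$$
Both chord slopes are $C^1$, and $\partial_{v'}F[v,v']=(F'(v')-F[v,v'])/(v'-v)>0$. So $\psi$ is $C^1$. Differentiating in $v$ and in $v'$ gives
$$\psi(\sigma)-\psi(s)=\psi'(s)(\sigma-s),\qquad s=F[v,v'],\quad\sigma\in\{F'(v),F'(v')\}.$$
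Fix $s$ and slide the chord toward the tangent of slope $s$. The values $\sigma$ then cover a punctured neighborhood of $s$. Thus $\psi$ is locally affine, and hence affine on $J$.

Since $z_0$ is not an endpoint, $\inf J=\inf\tilde J=0$. So $\psi(s)=\alpha s$ with $\alpha>0$. By (c) we can write $\tilde r-\tilde r(z_0)=\varphi(r-r(z_0))$ on all of $Z$. We have shown that $\varphi$ is linear on $[0,r(b)-r(z_0)]$. The point $b$ was arbitrary and these intervals overlap, so $\varphi$ is linear.

*Part 2.* An interior point $\zeta(u)$ of an arc is never an endpoint, because $F(v)-F'(u)v$ takes each value slightly above its minimum twice.

Let $z_0$ be an endpoint, with function $r$, and let $h,h'$ have minimizers different from $z_0$. The arcs of $(r,h)$ and $(r,h')$ both have an interior point at each level of $r$ slightly above $r(z_0)$. These points coincide by injectivity. By Part 1, $r+sh$ and $r+s'h'$ are affinely equivalent for some $s,s'>0$. Hence $h'\in\operatorname{span}(1,r,h)$.

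If $h'$ has minimizer $z_0$, apply this to $(1-t)h'+th$ with $t<1$ close to $1$. ∎

*Proof of Theorem 2.1.* If (3) holds, take $D=B$. Conversely, (2) shows that $\mathcal C=\{R_P\}$ satisfies (c), and (A1) and (A2) give (a) and (b).

There is no endpoint. For a problem that is not scalar, this is Part 2 of the lemma. On an open interval, it holds because a continuous function is not injective near an interior minimum.

Choose $P_b$ with $z^*(P_b)=b$, and put $B(z,b)=R_{P_b}(z)-R_{P_b}(b)$. Part 1 gives (3). ∎

### A.2 Symmetric Functions That Are Closed under Mixing

We extend functions of two points bilinearly to finitely supported signed measures.

**Lemma A.2.** *Let $Z$ have at least two points, and let $E:Z\times Z\to[0,\infty)$ be symmetric and vanish exactly on the diagonal. Suppose that every finitely supported probability measure $\mu$ satisfies*
$$E(\cdot,\mu)=w_\mu E(\cdot,z_\mu)+C_\mu\tag{6}$$
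*for some $z_\mu\in Z$, $w_\mu>0$ and $C_\mu\in\mathbb R$. Then:*

1. *There is a real $\kappa$ such that, for all $\mu$,*
$$w_\mu=1-\kappa C_\mu,\qquad w_\mu^2=1-\kappa E(\mu,\mu),\qquad C_\mu=\frac{E(\mu,\mu)}{1+w_\mu}.$$
2. *If $E$ is scaled so that $\kappa\in\{0,\pm1\}$, then $E(a,b)=e_\kappa(d(\iota(a),\iota(b)))$ for an injection $\iota:Z\to\mathbb M_\kappa$ that satisfies $\int\iota\,d\mu=w_\mu\iota(z_\mu)$. In particular, $\iota(Z)$ is geodesically convex.*

*Proof.* Applying (6) twice gives
$$E(\nu,\mu)=w_\mu w_\nu E(z_\mu,z_\nu)+w_\mu C_\nu+C_\mu.\tag{7}$$
By symmetry, $(1-w_\mu)C_\nu=(1-w_\nu)C_\mu$. Fix a measure $\nu$ that is not a point mass. Then $C_\nu=E(z_\nu,\nu)>0$, and $\kappa=(1-w_\nu)/C_\nu$ gives the first identity. The other two follow from (7) with $\nu=\mu$. Multiplying $E$ by $c>0$ divides $\kappa$ by $c$.

*Case $\kappa=0$.* Here $w_\mu=1$, and (7) gives $E(\mu-\nu,\mu-\nu)=-2E(z_\mu,z_\nu)\le0$. Schoenberg's theorem [13] states that a symmetric kernel with zero diagonal that is nonpositive on measures of total mass zero has the form $\frac12\|\iota(a)-\iota(b)\|^2$ in a Hilbert space. Taking $\nu=\delta_{z_\mu}$ gives $\int\iota\,d\mu=\iota(z_\mu)$.

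For $\kappa=\pm1$, put $\Gamma=1-\kappa E$. Then $\Gamma(a,a)=1$, and (6) becomes $\Gamma(\cdot,\mu)=w_\mu\Gamma(\cdot,z_\mu)$. Hence $\Gamma(\mu,\nu)=w_\mu w_\nu\Gamma(z_\mu,z_\nu)$.

*Case $\kappa=1$.* Write a signed measure as $\sigma=s\mu-t\nu$ with $s,t\ge0$. Then
$$\Gamma(\sigma,\sigma)=(sw_\mu-tw_\nu)^2+2st\,w_\mu w_\nu E(z_\mu,z_\nu)\ge0.$$
So $\Gamma(a,b)=\langle\iota(a),\iota(b)\rangle$ for unit vectors $\iota(a)$ in a Hilbert space.

*Case $\kappa=-1$.* Now $\Gamma\ge1$, so $\Gamma(\mu,\nu)^2\ge\Gamma(\mu,\mu)\Gamma(\nu,\nu)$ for all positive measures. Fix a finite subset of $Z$ and a measure $\mu$ that is positive at each of its points. Let $\sigma$ be supported there, with $\Gamma(\sigma,\mu)=0$. Taking $\nu=\mu+\varepsilon\sigma$ for small $\varepsilon$ gives $\Gamma(\sigma,\sigma)\le0$. Thus $\Gamma$ has exactly one positive eigenvalue on each finite set.

Fix $o\in Z$. Since $\Gamma(o,o)=1$, the form $\Gamma$ is nonpositive on the $\Gamma$-orthogonal complement of $\delta_o$. Therefore $\Gamma(a,o)\Gamma(b,o)-\Gamma(a,b)$ is positive semidefinite, and equals $v(a)\cdot v(b)$ in a Hilbert space. Put $\iota(a)=(\Gamma(a,o),v(a))$.

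In both curved cases, $\mu-w_\mu\delta_{z_\mu}$ lies in the kernel of $\Gamma$. This gives $\int\iota\,d\mu=w_\mu\iota(z_\mu)$. ∎

### A.3 Proof of Theorem 2.2

Statement 3 implies statement 2 with $D(a,b)=d(\iota(a),\iota(b))$, and statement 2 implies statement 1. Assume statement 1, and take $B$ from Theorem 2.1. The main task is to prove that
$$B(a,b)B(b,c)B(c,a)=B(b,a)B(c,b)B(a,c)\qquad\text{for all }a,b,c\in W.\tag{8}$$
This identity is unchanged when each function $B(\cdot,b)$ is multiplied by a positive number. It is trivial unless $a,b,c$ are distinct.

**Step 1: reduction to a triangle.** Choose risks with minimizers $a,b,c$, and consider them modulo constants. By (A1), no mixture of risks is constant. So any two of the three risks are linearly independent. If all three are dependent, one is a nonnegative combination of the other two. In that case replace it by a risk independent of those two, which exists because the problem is not scalar.

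We obtain a closed triangle $\Delta\subseteq\mathcal P$ whose vertices have independent risks, with $a,b,c\in z^*(\Delta)$. By (3), $z^*$ is injective on $\Delta$. We identify $\Delta$ with its image in $W$ and with a triangle in $\mathbb R^2$. It suffices to prove (8) on $\Delta$.

For $z,b\in\Delta$, put $\ell_z(b)=-R_b(z)$. This is an affine function of $b$, and by (A2) its coefficients are continuous in $z$. Let $G(b)=\ell_b(b)=\max_z\ell_z(b)$. After rescaling each $B(\cdot,b)$, we have
$$B(z,b)=G(b)-\ell_z(b).$$
This function is continuous on $\Delta^2$. The gradients of the $\ell_z$ are bounded, so for some $M$,
$$|B(z,b)-B(z,b')|\le M|b-b'|.\tag{9}$$
Also $B(z,b)+B(b,z)=(\nabla\ell_b-\nabla\ell_z)\cdot(b-z)$. If $\omega$ is the modulus of continuity of $z\mapsto\nabla\ell_z$, then
$$0\le B(z,b)\le\omega(|b-z|)\,|b-z|.\tag{10}$$
So $G$ is $C^1$ in the interior of $\Delta$, with tangent plane $\ell_z$ at $z$.

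Fix an interior point $o$. The discs $U'\subset U\subset V$ below are closed, centered at $o$, and contained in the interior of $\Delta$.

**Step 2: mirror images.** We choose $U$ and $V$ with the following property. For every line $\Lambda$ meeting $U$ and every $a\in U\setminus\Lambda$, some $a'\in V$ on the other side of $\Lambda$ satisfies $\ell_{a'}=\ell_a$ on $\Lambda$.

Let $V$ have radius $\delta$. By compactness, there is $\eta>0$ such that $B(a,u)\ge\eta$ whenever $|a-o|\le\delta/2$ and $u\in\partial V$. Let $U$ have radius $\varepsilon<\delta/2$, where $3\omega(3\varepsilon)<\eta/(2\delta)$.

Write $\Lambda=\{\lambda=0\}$, with $\lambda$ affine, $|\nabla\lambda|=1$ and $\lambda(a)<0$. Consider the ratio $B(a,u)/\lambda(u)$ on $\{u\in V:\lambda(u)>0\}$.

* It tends to infinity as $u$ approaches $\Lambda$.
* It is at least $\eta/(2\delta)$ on $\partial V$.
* At $u=o+2\varepsilon\nabla\lambda$ it is at most $3\omega(3\varepsilon)$, by (10).

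The ratio therefore attains its minimum $t>0$ at an interior point $a'$. Then $G-\ell_a-t\lambda$ has a local minimum equal to $0$ at $a'$. Hence $\ell_{a'}=\ell_a+t\lambda$, as required.

**Step 3: a Pythagorean identity.** Let $\Lambda$ meet the interior of $U$. Let $a\in U\setminus\Lambda$, and let $a'\in V$ be any mirror image as in Step 2. For $z\in\Lambda\cap V$ we have $R_z(a)=R_z(a')$. By (2) and the symmetry of $D$,
$$D(z,a)=D(z,a')\qquad\text{for }z\in\Lambda\cap V.\tag{11}$$
By (2) again, $R_a$ and $R_{a'}$ induce the same order on $\Lambda\cap V$. So does their convex combination $R_{m(a)}$, where $m(a)$ is the point at which the segment $[a,a']$ crosses $\Lambda$. In particular, $m(a)$ is the unique minimizer of $R_a$ on $\Lambda\cap V$.

Put $m(a)=a$ for $a\in\Lambda\cap U$. As the unique minimizer of a jointly continuous function over a compact set, $m(a)$ is continuous in $a\in U$. Thus the restrictions of the functions $R_a$, $a\in U$, to $Z=m(U)$ satisfy the assumptions of Lemma A.1. The set $Z$ contains $\Lambda\cap U$. A point of $\Lambda$ in the interior of $U$ is not an endpoint, because its risk is continuous and has an interior minimum on that segment.

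Now let $a\ne a'$ be interior points of $U$, and let $\Lambda=\{\ell_a=\ell_{a'}\}$. This line strictly separates $a$ and $a'$. They are mirror images of each other, so $m(a)=m(a')\in[a,a']$. Lemma A.1 gives an increasing affine map $A_{a,a'}:\mathbb R\to\mathbb R$ with
$$B(z,a')=A_{a,a'}(B(z,a))\qquad\text{for }z\in\Lambda\cap U.\tag{12}$$

**Step 4: local symmetry.** By (2), $D(z,a)=\phi_a(B(z,a))$ for a strictly increasing function $\phi_a$ on the range of $B(\cdot,a)$. Choose $\beta>0$ such that $B(z,o)\ge8\beta$ for $z\in\partial U$. Choose $U'$ in the interior of $U$ with $M\operatorname{diam}U'\le\beta$.

Take distinct $a,a'\in U'$ and their line $\Lambda$. By (9), $B(\cdot,a)$ is at most $M|a-a'|$ at $m(a)$, and at least $7\beta$ on $\partial U$. It takes all intermediate values on $\Lambda\cap U$. So (9), (11) and (12) give
$$\phi_{a'}(A_{a,a'}(s))=\phi_a(s),\qquad|A_{a,a'}(s)-s|\le M|a-a'|,\qquad\text{for }M|a-a'|\le s\le7\beta.\tag{13}$$

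Write $A_a=A_{o,a}$, with $A_o$ the identity. For $s\in[2\beta,6\beta]$ we have $A_a(s)\in[\beta,7\beta]$, and (13) gives
$$\phi_{a'}(A_{a,a'}(A_a(s)))=\phi_o(s)=\phi_{a'}(A_{a'}(s)).$$
The affine maps $A_{a,a'}\circ A_a$ and $A_{a'}$ agree on an interval, so they are equal. It follows that $|A_{a'}-A_a|\le M|a-a'|$ on $[2\beta,6\beta]$. Hence we can write
$$A_a(s)=\alpha(a)\,(s-\xi(a)),$$
where $\alpha$ and $\xi$ are continuous on $U'$ and $\alpha\ge1/2$.

Suppose that $a\ne b$ in $U'$, and that the maximum of $\xi$ on $[a,b]$ is attained at $a$. Put $s=A_a^{-1}(B(b,a))$. Since $0<B(b,a)\le\beta$, we have $\xi(a)<s\le6\beta$. So there is $\varepsilon'>0$ such that $A_c(s)\in[\varepsilon',7\beta]$ for all $c\in[a,b]$.

Divide $[a,b]$ into pieces of length at most $\varepsilon'/M$, and apply (13) to each piece. This gives
$$\phi_b(A_b(s))=\phi_a(A_a(s))=D(b,a)=D(a,b)=\phi_b(B(a,b)).$$
Thus $A_b(s)=B(a,b)$, which means that
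$$\xi(a)+\frac{B(b,a)}{\alpha(a)}=\xi(b)+\frac{B(a,b)}{\alpha(b)}.\tag{14}$$
By (10), $0\le\xi(a)-\xi(b)\le2\omega(|a-b|)\,|a-b|$.

For arbitrary $u,v\in U'$, let $a$ maximize $\xi$ on $[u,v]$, and use this bound with $b=u$ and with $b=v$. We get $|\xi(u)-\xi(v)|\le2\omega(|u-v|)\,|u-v|$. So $\xi$ has zero derivative and is constant. Now (14) applies to every pair, and
$$E(z,b)=B(z,b)/\alpha(b)$$
is symmetric on $U'$. In particular, (8) holds on $U'$.

**Step 5: analytic continuation.** For a convex combination $b=\sum_it_ib_i$ of points of $U'$,
$$\sum_it_iB(\cdot,b_i)=B(\cdot,b)+\sum_it_iG(b_i)-G(b).$$
Put $\bar\alpha=\sum_it_i\alpha(b_i)$ and $\mu=\bar\alpha^{-1}\sum_it_i\alpha(b_i)\delta_{b_i}$. Every finitely supported probability measure on $U'$ has this form. So $E$ satisfies (6) on $U'$, with
$$C_\mu=\bar\alpha^{-1}\Big(\sum_it_iG(b_i)-G(b)\Big).$$

Fix three points $b_i\in U'$ whose convex hull contains $o$ in its interior. Near $o$, the $t_i$ and $\bar\alpha$ are affine in $b$, and $E(\mu,\mu)$ is rational in $b$. By Part 1 of Lemma A.2,
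$$C_\mu=\frac{E(\mu,\mu)}{1+\sqrt{1-\kappa E(\mu,\mu)}},$$
and the radicand is positive. Hence $G$ is real analytic near $o$.

The point $o$ was arbitrary. Therefore both sides of (8) are analytic on the connected set $(\operatorname{int}\Delta)^3$. They agree on an open subset, so they agree throughout. By continuity they agree on $\Delta^3$. This proves (8).

**Step 6: conclusion.** Return to the function $B$ on $W\times W$, and fix $o\in W$. Put $\alpha(o)=1$ and $\alpha(b)=B(o,b)/B(b,o)$ for $b\ne o$. By (8), $E(z,b)=B(z,b)/\alpha(b)$ is symmetric on $W$.

By (3), each $R_P$ is affinely equivalent to $E(\cdot,z^*(P))$. Since $z^*$ is onto and $\mathcal P$ is convex, each $E(\cdot,\mu)$ is affinely equivalent to some $R_P$. So (6) holds, and Lemma A.2 gives (4). ∎

### A.4 Proof of Corollary 2.3

For a triple $(P,z,z')$, put
$$\rho=R_P(z)-R_P(z'),\qquad\delta=D(z,z^*(P))-D(z',z^*(P)).$$
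Using one input and two models shows that $\rho$ and $\delta$ have the same sign.

Take two triples with $\rho_1,\rho_2\ne0$. After exchanging outputs if necessary, $\rho_1>0>\rho_2$. Give two inputs the conditional laws $P_1,P_2$, with probabilities $p$ and $1-p$ chosen so that $p\rho_1+(1-p)\rho_2=0$. The two models $(z_1,z_2)$ and $(z_1',z_2')$ tie in the first problem of (1), so they tie in the second. Hence $\rho_1/\delta_1=\rho_2/\delta_2$.

Therefore $R_P=\lambda D(\cdot,z^*(P))+C(P)$ for a single $\lambda>0$. The function $D$ then satisfies the assumptions of Lemma A.2 with $w_\mu=1$, so $\kappa=0$. ∎

### A.5 The Scalar Example

Let $\mathcal P$ be the finitely supported laws on $W=\mathbb R$, and let $L(z,x)=e^x-e^z-e^z(x-z)$. If $P$ has mean $m$, then
$$R_P(z)-R_P(m)=e^mk(z-m),\qquad k(t)=1+(t-1)e^t.$$
Since $k'(t)=te^t$, the equation $k(\tau(t))=k(-t)$ defines a continuous, strictly increasing function $\tau$ on $(0,\infty)$ with $0<\tau(t)<\min(t,1)$. Its iterates $\tau^i$ tend to $0$. Put
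$$\gamma(t)=\sum_{i\ge1}\big(\tau^i(t)-\tau^i(1)\big).$$
For some $j$ we have $\tau^j(1)\le t$, and also $\tau(t)<1$. So $\tau^{i+j}(1)\le\tau^i(t)\le\tau^{i-1}(1)$, and the series converges by comparison with telescoping sums. The function $\gamma$ is strictly increasing, and $\gamma(t)=\tau(t)+\gamma(\tau(t))$.

Define $D(a,a)=0$ and $D(a,b)=\exp(\max(a,b)+\gamma(|a-b|))$ for $a\ne b$. Then $D(m+t,m)$ is strictly increasing in $t\ge0$, and $D(m-t,m)=D(m+\tau(t),m)$ for $t>0$. The risk $R_P$ has the same two properties, so (2) holds.

The form (4) would imply (8). At the points $0,t,2t$, this reads $k(t)^2k(-2t)=k(-t)^2k(2t)$. As $t\to\infty$, the two sides are asymptotic to $t^2e^{2t}$ and $2te^{2t}$. So (4) fails. ∎

### A.6 Proof of Corollary 3.1

Assumptions (A1) and (A2) hold. If $\sum_iu_iL(\cdot,i)$ is constant, then $q$ and the normalization of $q+\varepsilon u$ have the same minimizer for small $\varepsilon$. So $u$ is a multiple of every $q$, and $u=0$. Since $n\ge3$, the problem is not scalar.

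Suppose that the loss is effective, and take $\iota$ and $E$ from Step 6 above. In (4) we have $C=H$. If $\kappa=0$, replace $\iota$ by $(1,\iota)$, which does not change distances. Put $v(q)=w(q)\iota(q)$.

For a convex combination $q=\sum_it_iq_i$, let $s=\sum_it_iw(q_i)$ and $\mu=s^{-1}\sum_it_iw(q_i)\delta_{q_i}$. Then $R_q=sE(\cdot,\mu)+\text{const}$, so $z_\mu=q$ and $w(q)=sw_\mu$. Part 2 of Lemma A.2 gives $v(q)=\sum_it_iv(q_i)$. Thus $v$ extends to a linear map on $\mathbb R^n$. This map is injective, because $\iota$ is injective and $v(q)\ne0$.

If $\kappa=\pm1$, then
$$R_q(z)=H(q)+\kappa w(q)-\kappa\langle\iota(z),v(q)\rangle.$$
So $H+\kappa w$ is linear. Moreover $w(q)^2=\langle v(q),v(q)\rangle$. This quadratic form is positive definite for $\kappa=1$ and has signature $(1,n-1)$ for $\kappa=-1$.

If $\kappa=0$, then $w$ is the first coordinate of $v$, so it is linear. Expanding (4) shows that $H+\|v\|^2/(2w)$ is linear. This gives the three forms.

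Conversely, when $H$ is differentiable, $q\mapsto R_q(z)$ is its tangent plane at $z$. For the first form this gives
$$R_q(z)-H(q)=c^\top q\,\Big\|\frac{A^{1/2}z}{c^\top z}-\frac{A^{1/2}q}{c^\top q}\Big\|_2^2.$$
For the other two, with $(\kappa,Q)=(1,A)$ or $(-1,A')$, it gives
$$R_q(z)-H(q)=\kappa\sqrt{q^\top Qq}\,\Big(1-\frac{z^\top Qq}{\sqrt{z^\top Qz}\sqrt{q^\top Qq}}\Big).$$
Each of these has the form (4). ∎

### A.7 Proof of Proposition 3.2

*Part 1.* James [14] proved that a real normed space is an inner product space if $\|u+v\|=\|u-v\|$ always implies $\|tu+v\|=\|tu-v\|$ for all real $t$.

Take nonzero $u,v$ with $\|u+v\|=\|u-v\|$, scaled so that $o\pm u$ and $o\pm v$ lie in $W$ for some $o$. Let $r$ and $h$ be risks with minimizers $o+u$ and $o-u$. By (2), both tie $o+v$ and $o-v$, and so does every mixture of them.

For $|t|\le1$, the triangle inequality shows that $o+tu$ minimizes $r$ on its level set of $h$. By the description of the arc $\zeta$ in Lemma A.1, it is the minimizer of a mixture of $r$ and $h$. Hence $\|tu+v\|=\|tu-v\|$. Exchanging $u$ and $v$ covers $|t|\ge1$, and James's theorem applies.

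*Part 2.* If $N$ is Euclidean and $\|\cdot\|\le N\le K_0\|\cdot\|$, then the loss $N(z-g)^2$ has distortion at most $K_0$.

Conversely, let the Bregman loss $L_G$ have distortion $K<\infty$. Taking $P=\delta_b$ and $S=\{b+u,b+v\}$ shows that
$$L_G(b+u,b)\ge L_G(b+v,b)\qquad\text{whenever }\|u\|>K\|v\|$$
and the three points lie in $W$. This inequality is linear in $G$ and holds at every $b$. So it also holds locally for a mollification $\tilde G$ of $G$.

The function $\tilde G$ is smooth and strictly convex, so its Hessian $Q$ is nonzero at some point $b$. Replace $u,v$ by $tu,tv$ and let $t\to0$. We get $u^\top Qu\ge v^\top Qv$ whenever $\|u\|>K\|v\|$. Therefore
$$0<\max_{\|v\|=1}v^\top Qv\le K^2\min_{\|u\|=1}u^\top Qu.$$
A multiple of $u\mapsto\sqrt{u^\top Qu}$ is thus a Euclidean norm between $\|\cdot\|$ and $K\|\cdot\|$. Hence $K\ge K_0$. ∎
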